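# An Approximation Scheme for Selecting Sensors to Localize a Transmitter under Spatially Local Signals and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to choose sensors, within a fixed budget, to localize one transmitter in the plane from Gaussian observations. Bhattacharya et al. state that a greedy algorithm achieves error probability at most $0.37+0.63\,k\,P_{\rm err}(\mathrm{OPT})$, where $k$ is an instance-dependent factor less than the number of hypotheses. We give a randomized algorithm that achieves $\varepsilon+(1-\varepsilon)P_{\rm err}(\mathrm{OPT})$ within the same budget, in polynomial time for every fixed $\varepsilon>0$.

The algorithm applies in two settings. In the first, the noise is independent, the signal range is finite, and the responses of nearby sensors span a space of bounded dimension. In the second, the noise is well conditioned with exponentially decaying correlations, signals decay at least as the inverse square of distance, and the sensor density is bounded. Some restriction is necessary: for general Gaussian observations it is NP-hard to tell an optimal error near 0 from one near 1. We also show that the earlier greedy bound fails on an instance that belongs to both settings.

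## I. INTRODUCTION

A spectrum monitoring system locates an unknown transmitter from the signal strengths that its sensors report. Every report consumes energy and bandwidth, so only some sensors can be used. Bhattacharya, Zhan, Maji, Gupta, Das and Djurić [1] formalize this choice as the *Localization Sensor Selection (LSS)* problem. There are $m$ hypotheses about the transmitter, and the goal is a set $\mathbf T$ of sensors, within budget, that minimizes the probability $P_{\rm err}(\mathbf T)$ of identifying the wrong one.

Their main result [1, Theorem 3] states that, for Gaussian observations, their Auxiliary Greedy Algorithm (AGA) achieves

$$P_{\rm err}(\mathbf T)\le 0.37+0.63\,k\,P_{\rm err}(\mathrm{OPT}),\tag{1}$$

where $k<m$ measures the slack in a union bound. This promises nothing below 37% error, and nothing at all once $kP_{\rm err}(\mathrm{OPT})\ge1$. To make AGA fast, they further assume a finite signal range, a bounded number of hypotheses within that range, and independent noise. We show that these assumptions permit a guarantee arbitrarily close to optimal.

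**Our Contributions.**

1) For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that achieves
$$P_{\rm err}(\mathbf T)\le\varepsilon+(1-\varepsilon)P_{\rm err}(\mathrm{OPT})\tag{2}$$
under the three assumptions above (Theorem 1). The factor $k$ disappears, and $0.37$ becomes $\varepsilon$. The number of hypotheses may grow, priors and sensor costs are arbitrary, and the budget is never exceeded.

2) The same theorem covers correlated noise and unlimited range, with any number of hypotheses per unit area. Here we require bounded sensor density, inverse-square or faster signal decay, and well-conditioned noise with exponentially decaying correlations.

3) We give an instance, satisfying all these assumptions, on which (1) is false (Proposition 1).

4) We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the additive term in (2) cannot be removed, and no polynomial-time algorithm achieves a bound like (1) for all Gaussian observations (Theorem 2).

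Our guarantee thus needs assumptions that the statement of (1) omits, and items 3 and 4 explain why. The degree of our running time is large, so the result concerns approximability and is not a practical replacement for AGA.

## II. BACKGROUND AND MOTIVATION

**Problem Setting.** A set $\mathbf S$ of $n$ sensors lies in the plane. The hypotheses $H_0,\dots,H_{m-1}$, with $m\ge2$, have priors $\pi_i>0$. Under $H_0$ there is no transmitter. For $i\ge1$, hypothesis $H_i$ places a transmitter at location $l_i$. Several hypotheses may share a location, for example at different power levels.

Under $H_i$ the observation vector has law $N(\mathbf p_i,\Sigma)$, with $\Sigma$ positive definite. After shifting and rescaling each reading, we may assume $\mathbf p_0=0$ and $\Sigma_{ss}=1$. We write $p_{is}$ for the mean of sensor $s$ under $H_i$. A subscript $\mathbf T$ denotes restriction to the sensors in $\mathbf T$.

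**Maximum a Posteriori (MAP) Localization.** Let $f_i$ be the density of $\mathbf x_{\mathbf T}$ under $H_i$. The MAP rule returns an index maximizing $\pi_if_i(\mathbf x_{\mathbf T})$. Its accuracy is

$$O_{\rm acc}(\mathbf T)=1-P_{\rm err}(\mathbf T)=\int\max_i\pi_if_i\ \ge\ \frac1m .$$

**Why Locality Is Not Immediate.** Accuracy is not a sum of contributions from separate regions, even when the range is finite. Two weak transmitters far apart both resemble silence, and so they resemble each other. With correlated noise, a sensor that hears nothing can still be valuable because it cancels the noise of another. Moreover, the accuracy can be as small as $1/m$, so small absolute errors do not suffice for (2).

## III. NEAR-OPTIMAL SENSOR SELECTION

We first express accuracy as an expected maximum and show that it is stable in relative terms. We then cut the plane into cells that contribute independent random variables to this maximum. Finally, we list candidate subsets in each cell and combine them by dynamic programming. Proofs are in the appendices.

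### A. LSS Problem Formulation

Sensor $s$ has cost $c(s)\ge0$. A set $\mathbf T$ is *feasible* if $c(\mathbf T)=\sum_{s\in\mathbf T}c(s)$ is at most the budget $B\ge0$. OPT denotes a feasible set of maximum accuracy. Running times count operations on real numbers, including elementary functions, rounding, and drawing standard normal samples.

### B. Transmitter and Sensor Model

Distances $d(\cdot,\cdot)$ are in the maximum norm, and unit squares are closed and axis-parallel. Fix a positive integer $r$.

An instance is of **type A** if:

- **(A1)** $\Sigma=I$.
- **(A2)** $p_{is}=0$ whenever $d(l_i,s)>1$.
- **(A3)** The vectors $(p_{is})_i$ of the sensors $s$ in any unit square span a space of dimension at most $r$.

An instance is of **type B** if:

- **(B1)** $|\Sigma_{st}|\le re^{-d(s,t)}$ for all $s,t$, and $\Sigma\succeq I/r$.
- **(B2)** $|p_{is}|\le r\,d(l_i,s)^{-2}$ whenever $d(l_i,s)>1$.
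- **(B3)** Every unit square contains at most $r$ sensors.

Type A contains the setting of [1, §III-F]. Take the transmission range as the unit of length. If every disc of that radius contains at most $G_R$ hypotheses, then (A3) holds with $r=O(G_R)$. The number of sensors per unit area is unrestricted.

Type B allows every path-loss exponent of at least 2 at bounded transmit power. It also allows exponentially correlated shadowing [2], provided a fixed share of each sensor's noise is its own. Near-field signals and the density of hypotheses are unrestricted.

Given $\varepsilon\in(0,1)$, we use throughout

$$\eta=\frac{\varepsilon}{20},\qquad L=1+\ln m,\qquad \delta=\frac{\eta^2}{16L^2}.$$

### C. Properties of the MAP Accuracy

For a nonempty set $\mathcal H$ of hypothesis indices and a positive semidefinite matrix $K$ indexed by $\mathcal H$, define

$$\Phi_{\mathcal H}(K)=\mathbb E\max_{i\in\mathcal H}\pi_i\,e^{G_i-K_{ii}/2},\qquad G\sim N(0,K).$$

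Larger matrices are restricted to $\mathcal H$. We omit the subscript when $\mathcal H$ contains all hypotheses. Let $K_{\mathbf T}$ be the Gram matrix with entries $\mathbf p_{i,\mathbf T}^\top\Sigma_{\mathbf T}^{-1}\mathbf p_{j,\mathbf T}$, and let $K_\emptyset=0$.

**Lemma 1.** *$\Phi_{\mathcal H}(K_{\mathbf T})$ is the maximum of $\sum_{i\in\mathcal H}\pi_iP(\text{output }i\mid H_i)$ over all decision rules based on $\mathbf T$. In particular, $O_{\rm acc}(\mathbf T)=\Phi(K_{\mathbf T})\ge\Phi_{\mathcal H}(K_{\mathbf T})$.*

The next lemma holds for any signal strength. It needs only a precision that is inverse polylogarithmic in $m$, which is what keeps our cells small.

**Lemma 2.** *(a) If $K'\succeq(1-\delta)K$, then $\Phi_{\mathcal H}(K')\ge e^{-2\eta}\Phi_{\mathcal H}(K)$.*

*(b) If each mean $\mathbf p_{i,\mathbf T}$ is changed by a vector $u_i$ with $u_i^\top\Sigma_{\mathbf T}^{-1}u_i\le\eta^2/L$, then the accuracy of $\mathbf T$ changes by a factor between $e^{-2\eta}$ and $e^{2\eta}$.*

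### D. Decoupling the Plane into Cells

We use a truncation radius $\rho$ and a margin $w\ge\rho$, both fixed in Lemma 3. Put $\bar p_{is}=p_{is}$ if $d(l_i,s)\le\rho$, and $\bar p_{is}=0$ otherwise. Let $\bar K_{\mathbf T}$ be the Gram matrix of these truncated means.

Let $\nu=\lceil2/\eta\rceil$ and $W=3w\nu$. For $g=0,\dots,\nu-1$, *grid $g$* consists of the horizontal and vertical lines at coordinates $3wg+jW$, $j\in\mathbb Z$. It divides the plane into half-open cells of side $W$.

The grid *retains* $H_0$ and each hypothesis whose location is farther than $w$ from all its lines. A point is within $w$ of a vertical line for at most one $g$, and the same holds for horizontal lines. Hence

$$\text{each hypothesis is retained by at least a }1-\eta\text{ fraction of the grids.}\tag{3}$$

Fix a grid. Let $\mathcal H$ be the set of retained indices, and let $\mathcal H_Q$ be those located in cell $Q$. Obtain $\Sigma'$ from $\Sigma$ by zeroing all entries between different cells. Let $K'_{\mathbf T}$ be the Gram matrix on $\mathcal H$ formed from the truncated means and $\Sigma'$.

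Since $w\ge\rho$, the matrix $K'_{\mathbf T}$ is block diagonal. Its block on $\mathcal H_Q$ depends only on $U=\mathbf T\cap Q$, and we denote it by $K^Q_U$.

**Lemma 3.** *One can compute integers $1\le\rho\le w$, with $w=1$ for type A and $w=O_r(\sqrt L/\eta)$ for type B, such that for every $\mathbf T$ and every grid:*

*(a) $e^{-2\eta}\Phi(K_{\mathbf T})\le\Phi(\bar K_{\mathbf T})\le e^{2\eta}\Phi(K_{\mathbf T})$;*

*(b) $(1-\delta)K'_{\mathbf T}\preceq\bar K_{\mathbf T}\preceq(1+\delta)K'_{\mathbf T}$ on the retained hypotheses.*

### E. Selection Within and Across Cells

Only the cells with $\mathcal H_Q\neq\emptyset$ matter, and there are fewer than $m$ of them.

**Lemma 4.** *For an instance of type A or B and a cell $Q$, one can compute in time $(nm/\eta)^{O_r(\eta^{-4})}$ a list $\mathcal L_Q$ of subsets of $\mathbf S\cap Q$, including $\emptyset$, with the following property. For every $U\subseteq\mathbf S\cap Q$, some $U'\in\mathcal L_Q$ satisfies $c(U')\le c(U)$ and $K^Q_{U'}\succeq(1-\delta)K^Q_U$.*

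A *choice* is a union $\mathbf T$ of one set from each list. Its *value* is $V(\mathbf T)=\Phi_{\mathcal H}(K'_{\mathbf T})$. Let $V^*$ be the largest value of a feasible choice.

**Lemma 5.** *Given lists of total size $N$, a randomized algorithm computes $O(\log m)$ feasible choices in time $N^{O(1)}(nm/\eta)^{O(\eta^{-2})}$. If $V^*\ge1/(2m)$, then with probability at least $0.995$ one of them has value at least $(1-5\eta)V^*$.*

### F. Shifted Selection Algorithm (SSA)

**Algorithm 1** Shifted Selection Algorithm (SSA).

**INPUT:** An instance of type A or B, its parameter $r$, and $\varepsilon$.
**OUTPUT:** A feasible set of sensors.

1. Compute $\rho$ and $w$ (Lemma 3), and truncate the means.
2. For each grid $g=0,\dots,\nu-1$, build the lists (Lemma 4) and compute candidate sets (Lemma 5).
3. Estimate the accuracy of every candidate to within $\eta/m$ by simulating MAP on the original instance.
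4. Return the candidate with the highest estimate.

**Theorem 1.** *Let $\varepsilon\in(0,1)$. On every instance of type A or B with parameter $r$, SSA runs in time $(nm/\varepsilon)^{O_r(\varepsilon^{-4})}$ and returns a feasible set $\mathbf T$. With probability at least $0.99$, it satisfies $O_{\rm acc}(\mathbf T)\ge(1-\varepsilon)O_{\rm acc}(\mathrm{OPT})$, or equivalently*

$$P_{\rm err}(\mathbf T)\le\varepsilon+(1-\varepsilon)P_{\rm err}(\mathrm{OPT}).$$

## IV. EVALUATION OF THE GUARANTEE

Our evaluation is analytical. We compare Theorem 1 with (1), and then examine which of its restrictions are forced.

### A. Comparison with AGA

Let $\mathrm{MAP}_{ij}$ be the MAP test between $H_i$ and $H_j$ alone. AGA repeatedly adds the sensor that most increases

$$O_{\rm aux}(\mathbf T)=1-\sum_i\sum_{j\ne i}\pi_iP(\mathrm{MAP}_{ij}=j\mid H_i).$$

The proof of (1) applies the usual 63% greedy bound to this function. That bound requires $O_{\rm aux}(\emptyset)\ge0$, whereas $O_{\rm aux}(\emptyset)=(3-m)/2$ for uniform priors. The conclusion itself also fails.

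**Proposition 1.** *There are instances of both types A and B, with $r=3$, $m=401$, uniform priors and unit costs, on which AGA has error above $0.4$ while $P_{\rm err}(\mathrm{OPT})$ is arbitrarily small. Hence (1) fails for every $k<m$.*

### B. Limits of Approximation

**Theorem 2.** *The following hold even with uniform priors and unit costs.*

*(i) For instances of both types A and B with $r=4$, it is NP-hard to distinguish $P_{\rm err}(\mathrm{OPT})\le2^{-(n+m)}$ from $P_{\rm err}(\mathrm{OPT})\ge1/m$.*

*(ii) Fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish $P_{\rm err}(\mathrm{OPT})\le2^{-(n+m)}$ from $P_{\rm err}(\mathrm{OPT})\ge1-\varepsilon$. This holds for instances that satisfy all conditions of both types with $r=8$, except for any one of the following pairs:*

- *(a) the range conditions (A2) and (B2);*
- *(b) the density conditions (A3) and (B3);*
- *(c) the noise conditions (A1) and $\Sigma\succeq I/r$.*

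The error of a given set can be estimated by sampling. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, part (i) rules out removing the additive term from Theorem 1, and it rules out a running time polynomial in $1/\varepsilon$. Under the same assumption, part (ii) rules out every polynomial-time guarantee $\alpha+\beta P_{\rm err}(\mathrm{OPT})$ for general Gaussian observations with constant $\alpha<1$ and polynomially bounded $\beta$.

## V. RELATED WORK

**Sensor Selection for Transmitter Localization.** The problem and the bound (1) come from [1]. Khaledi et al. [3] select sensors with a coverage heuristic, and Buyukkalayci et al. [4] study a list-valued criterion. We know of no earlier approximation scheme for MAP accuracy with noisy sensors and a growing number of hypotheses.

**Selection for Hypothesis Testing.** Greedy guarantees are known for information gain under conditional independence [5], and for objectives based on which hypotheses remain indistinguishable [6], [7]. Correlated Gaussian noise has been studied for two hypotheses [8], [9], and for squared-error prediction on graphs of bounded treewidth [10].

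The closest approximation scheme is that of Bazgan, Foucaud and Sikora [11] for Max Partial VC Dimension on planar graphs. In our terms it concerns noiseless binary sensors and uniform priors, where accuracy reduces to counting distinct observation patterns.

**Sources of the Techniques.** Shifted grids are due to Baker [12] and to Hochbaum and Maass [13]. The proof of Lemma 2(a) adapts Gaussian interpolation with a smoothed maximum, as in [14]. Lemma 3(b) uses the polynomial approximation idea of Demko, Moss and Smith [15].

Lemma 4 normalizes by a maximum-volume basis, as in barycentric spanners [16]. Brown, Laddha and Singh [17] guess a related normalization for experimental design in fixed dimension. Lemma 5 is a variant of known schemes for maximizing an expected maximum of independent variables [18]–[20]. Theorem 2(ii)(c) is a geometric version of Natarajan's reduction for sparse approximation [21]. Our main contribution is the reduction of MAP accuracy, with small relative loss, to an expected maximum over small independent cells.

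## VI. CONCLUSION

For a single transmitter and instances of type A or B, the optimal localization accuracy can be approximated within any fixed factor $1-\varepsilon$, in polynomial time and with no extra budget. For general Gaussian observations, no comparable guarantee is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We leave open whether the degree of the running time can be made independent of $\varepsilon$, and whether the result extends to signals that decay more slowly or to many simultaneous transmitters.

# Appendix

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* The maximum over decision rules equals $\int\max_{i\in\mathcal H}\pi_if_i$. Put $G_i=\mathbf p_{i,\mathbf T}^\top\Sigma_{\mathbf T}^{-1}\mathbf x_{\mathbf T}$. Under $H_0$ we have $G\sim N(0,K_{\mathbf T})$, and $f_i/f_0=\exp(G_i-(K_{\mathbf T})_{ii}/2)$. Writing the integral as an expectation under $H_0$ proves the lemma. ∎

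*Proof of Lemma 2(a).* First, $\Phi_{\mathcal H}$ is monotone in the semidefinite order. Increasing the covariance adds an independent Gaussian vector to $G$. This multiplies each term of the maximum by a factor of conditional mean one, so Jensen's inequality applies. It therefore suffices to treat $K'=(1-\delta)K$.

Write $K_{ij}=\langle v_i,v_j\rangle$ and $d_{ij}=\|v_i-v_j\|$. Let $\beta_t$ be a standard Brownian motion and let $\lambda=L/\eta$. For $i\in\mathcal H$, define

$$a_i(t)=\pi_ie^{\langle v_i,\beta_t\rangle-t\|v_i\|^2/2},\qquad N_t=\Big(\sum_ia_i^\lambda\Big)^{1/\lambda},\qquad \omega_i=(a_i/N_t)^\lambda .$$

The weights $\omega_i$ sum to one. Put $\phi(t)=\mathbb EN_t$. Since $m^{1/\lambda}\le e^\eta$,

$$\Phi_{\mathcal H}(tK)\le\phi(t)\le e^\eta\,\Phi_{\mathcal H}(tK).\tag{4}$$

We have $da_i=a_i\langle v_i,d\beta_t\rangle$. As a function of $a$, the norm $N$ satisfies

$$a_ia_j\,\partial_i\partial_jN=(\lambda-1)N\big(\mathbf 1[i=j]\,\omega_i-\omega_i\omega_j\big).$$

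In Itô's formula the stochastic integrand is bounded by $\max_i\|v_i\|\sum_ia_i$, which is square integrable. The stochastic integral therefore has mean zero, and

$$\phi'(t)=\frac{\lambda-1}{4}\sum_{i,j}d_{ij}^2\;\mathbb E[N_t\,\omega_i\omega_j].$$

Let $t\in[1/2,1]$. Pairs with $d_{ij}^2\le64\ln m$ contribute at most $64(\ln m)\phi(t)$ to the sum. For any other pair, the inequality $\omega_i\le(a_i/N_t)^{1/2}$ gives

$$d_{ij}^2\,\mathbb E[N_t\omega_i\omega_j]\le d_{ij}^2\,\mathbb E\sqrt{a_ia_j}=\sqrt{\pi_i\pi_j}\;d_{ij}^2\,e^{-td_{ij}^2/8}\le\frac{12}{m^2}\,\phi(t).$$

The last step uses $xe^{-x/32}\le12$, $e^{-d_{ij}^2/32}\le m^{-2}$, and $\phi(t)\ge\max_{i\in\mathcal H}\pi_i$.

Thus $\phi'\le\lambda(16\ln m+3)\phi\le16\lambda L\phi$ on $[1/2,1]$. Since $16\lambda L\delta=\eta$, we obtain $\phi(1)\le e^\eta\phi(1-\delta)$. Together with (4), this proves the claim. ∎

*Proof of Lemma 2(b).* Let $P_i$ and $\tilde P_i$ be the original and perturbed laws, with accuracies $O$ and $\tilde O$. Again let $\lambda=L/\eta$. The $L^\lambda(P_i)$ norm of $d\tilde P_i/dP_i$ is

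$$\exp\big((\lambda-1)\,u_i^\top\Sigma_{\mathbf T}^{-1}u_i/2\big)\le e^\eta .$$

Let $E_i$ be the MAP regions of the perturbed model. Hölder's inequality, Jensen's inequality and $O\ge1/m$ give

$$\tilde O\le e^\eta\sum_i\pi_iP_i(E_i)^{1-1/\lambda}\le e^\eta O^{1-1/\lambda}\le e^\eta m^{1/\lambda}O\le e^{2\eta}O .$$

Exchanging the two models gives the other bound. ∎

## APPENDIX B: PROOF OF LEMMA 3

For type A, take $\rho=w=1$. The three Gram matrices then agree wherever they are defined.

Now consider type B. For an integer $j\ge0$, the points at distance in $[j,j+1)$ from a given point are covered by $8j+4$ unit squares. They therefore include at most $(8j+4)r$ sensors.

*Part (a).* Take $\rho=\lceil5r^2\sqrt L/\eta\rceil$. By (B2),

$$\|\mathbf p_i-\bar{\mathbf p}_i\|^2\le\sum_{j\ge\rho}(8j+4)\,r^3j^{-4}\le\frac{18r^3}{\rho^2}.$$

Since $\Sigma_{\mathbf T}^{-1}\preceq rI$ and $18r^4/\rho^2\le\eta^2/L$, Lemma 2(b) applies.

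*Part (b).* Put $\Lambda=14r^2$. For an integer $h\ge0$, condition (B1) gives

$$\sum_{s':\,d(s,s')\ge h}|\Sigma_{ss'}|\le r^2\sum_{j\ge h}(8j+4)e^{-j}\le\Lambda\,\xi_h,\qquad \xi_h=(2h+1)e^{-h}.\tag{5}$$

Let $\Gamma$ be either $\Sigma_{\mathbf T}$ or $\Sigma'_{\mathbf T}$. Both are direct sums of principal submatrices of $\Sigma$. Hence (B1) and the case $h=0$ of (5) give $I/r\preceq\Gamma\preceq\Lambda I$.

Choose positive integers $t,h=O_r(\log(1/\delta))$ such that

$$re^{-t/(r\Lambda)}\le\frac{\delta}{4\Lambda},\qquad \xi_h\le\min\Big\{\frac1{r\Lambda},\frac{\delta}{4t^2}\Big\}.$$

Set $w=\rho+th$. Then $w=O_r(\sqrt L/\eta)$, because $\log^2(L/\eta)=O(\sqrt{L/\eta})$.

Let $X=I-\Gamma/\Lambda$, so that $\|X\|\le1-1/(r\Lambda)$. Obtain $Y$ from $X$ by zeroing the entries between sensors more than $h$ apart. By (5), $\|X-Y\|\le\xi_h$. It follows that $\|Y\|\le1$ and $\|X^j-Y^j\|\le j\xi_h$. From $\Gamma^{-1}=\Lambda^{-1}\sum_{j\ge0}X^j$ we get

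$$\Big\|\Gamma^{-1}-\Lambda^{-1}\sum_{j<t}Y^j\Big\|\le re^{-t/(r\Lambda)}+\frac{t^2\xi_h}{\Lambda}\le\frac{\delta}{2\Lambda}.\tag{6}$$

Let $u=\sum_{i\in\mathcal H}y_i\bar{\mathbf p}_{i,\mathbf T}$ for an arbitrary real vector $y$. The support of $u$ is farther than $th$ from the grid lines. Each multiplication by $Y$ moves the support by at most $h$. At a sensor farther than $h$ from the lines, the column of $Y$ is the same for both choices of $\Gamma$. By induction, $Y^ju$ is the same for both choices whenever $j<t$.

Applying (6) to both choices gives

$$\big|u^\top\Sigma_{\mathbf T}^{-1}u-u^\top(\Sigma'_{\mathbf T})^{-1}u\big|\le\frac{\delta\|u\|^2}{\Lambda}\le\delta\,u^\top(\Sigma'_{\mathbf T})^{-1}u .$$

The two quadratic forms are $y^\top\bar K_{\mathbf T}y$ and $y^\top K'_{\mathbf T}y$. ∎

## APPENDIX C: PROOF OF LEMMA 4

*Type B.* A cell contains at most $rW^2=O_r(L/\eta^4)$ sensors. We list all their subsets, of which there are $m^{O_r(\eta^{-4})}$.

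*Type A.* Put $a_s=(p_{is})_{i\in\mathcal H_Q}$, so that $K^Q_U=\sum_{s\in U}a_sa_s^\top$. By (A3), the vectors $a_s$ with $s\in Q$ span a space of dimension at most $D=rW^2=O(r/\eta^2)$. Let $\gamma=\delta/(nD)$.

Enumerate all matrices $\mathbf b$ whose columns are at most $D$ linearly independent vectors among these $a_s$. For each $\mathbf b$, call $s$ *eligible* if $a_s=\mathbf bz_s$ with $\|z_s\|_\infty\le1$. Round every entry of $z_sz_s^\top$ down to a multiple of $\gamma$.

Sums of the rounded matrices take at most $(O(n/\gamma))^{D^2}$ values. By dynamic programming over the eligible sensors, find a cheapest subset attaining each attainable sum. The list consists of all these subsets, over all $\mathbf b$, together with $\emptyset$. The time is as claimed.

Now fix $U$. If all its vectors vanish, take $U'=\emptyset$. Otherwise, let $\mathbf b$ be a basis of their span, chosen from among them, of maximum volume. By Cramer's rule every sensor of $U$ is eligible. The matrix $Z_U=\sum_{s\in U}z_sz_s^\top$ satisfies $Z_U\succeq I$, since $U$ contains the basis.

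Let $U'$ be the listed subset with the same rounded sum. Then $c(U')\le c(U)$, and corresponding entries of $Z_U$ and $Z_{U'}$ differ by at most $n\gamma$. Thus $\|Z_U-Z_{U'}\|\le Dn\gamma=\delta$, and

$$Z_{U'}\succeq Z_U-\delta I\succeq(1-\delta)Z_U .$$

Multiplying by $\mathbf b$ on the left and $\mathbf b^\top$ on the right proves the lemma. ∎

## APPENDIX D: PROOF OF LEMMA 5

Treat $H_0$ as one more cell, with list $\{\emptyset\}$, so that there are at most $m$ cells. For a choice $\mathbf T$, let $G\sim N(0,K'_{\mathbf T})$ and put

$$Z_Q=\max_{i\in\mathcal H_Q}\pi_ie^{G_i-(K'_{\mathbf T})_{ii}/2},\qquad Z=\max_QZ_Q .$$

Then $V(\mathbf T)=\mathbb EZ$. The $Z_Q$ are independent, and the law of each depends only on the set chosen in $Q$.

We run the procedure below for every power of two $v\in[1/(2m),1]$. If $V^*\ge1/(2m)$, one of these satisfies $V^*\le v\le2V^*$, and we analyze that run.

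*A short description of the value.* Put $\tau=\eta v$, $J=\lceil\eta^{-2}\rceil$ and $\theta=J\tau$, so that $v/\eta\le\theta\le2/\eta$. Define

$$F_j=\prod_QP(Z_Q\le j\tau),\qquad E=\sum_Q\mathbb E(Z_Q-\theta)_+,\qquad \Psi=\tau\sum_{j=1}^J(1-F_j)+E .$$

We claim that every feasible choice satisfies

$$(1-\eta)\Psi\le V\le\Psi+\tau.\tag{7}$$

Write $V=\int_0^\theta P(Z>x)\,dx+\mathbb E(Z-\theta)_+$. The integral lies between $\tau\sum_j(1-F_j)$ and that quantity plus $\tau$. The second term is at most $E$.

For a lower bound on the second term, keep only the disjoint events on which exactly one $Z_Q$ exceeds $\theta$. Independence and Markov's inequality give

$$\mathbb E(Z-\theta)_+\ge P(Z\le\theta)\,E\ge(1-V^*/\theta)E\ge(1-\eta)E .$$

This proves (7).

*Estimation.* Let $\kappa=\eta\tau/(9m)$, so that $1/\kappa\le18m^2/\eta^2$. For every list entry we estimate each $P(Z_Q\le j\tau)$, and also $\mathbb E(Z_Q-\theta)_+$, to within $\kappa$. The probabilities are estimated by direct sampling. For the expectation we use

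$$\mathbb E(Z_Q-\theta)_+=\sum_{i\in\mathcal H_Q}\pi_i\,\mathbb E^{(i)}\big[\mathbf 1[i\text{ is the first maximizer in }Z_Q]\,(1-\theta/Z_Q)_+\big].$$

Here $\mathbb E^{(i)}$ denotes expectation under the law tilted by the $i$-th exponential factor, which shifts the mean of $G$ to the $i$-th column of its covariance.

All sampled variables lie in $[0,1]$. By Hoeffding's inequality, $O(\kappa^{-2}\log(NmJ))$ samples per expectation make all estimates correct with probability at least $0.995$. The estimated vector $(F_1,\dots,F_J,E)$ of any choice then lies in $[0,1]^{J+1}$ and is within $m\kappa$ of the true one in each coordinate.

*Dynamic program.* Process the cells in order. The *state* of a partial choice is its estimated vector, taken over the cells processed so far. At each step, extend every stored partial choice by every entry of the next list. Then keep only a cheapest partial choice in each cube of a mesh of side $\kappa$. At the end, return the stored feasible choice with the largest estimated $\Psi$.

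At most $(1+1/\kappa)^{J+1}$ choices are stored per step, which gives the time bound. A choice of cost zero always survives, so the output is always feasible.

Extending two states by the same entry does not increase their distance in any coordinate. By induction, some final stored choice costs no more than an optimal choice and has a state within $m\kappa$ of that choice's state.

Changing each coordinate by at most $m\kappa$ changes $\Psi$ by at most $(\theta+1)m\kappa\le\tau/3$. We incur this loss three times: in estimating the optimal choice, in discarding states, and in estimating the output. By (7), the output has value at least

$$(1-\eta)(V^*-2\tau)\ge(1-\eta)(1-4\eta)V^*\ge(1-5\eta)V^*.$$

This proves the lemma. ∎

## APPENDIX E: PROOF OF THEOREM 1

Let $\mathbf T^*=\mathrm{OPT}$ and $O^*=O_{\rm acc}(\mathbf T^*)\ge1/m$. In the model with truncated means, let $\alpha_i$ be the probability that $H_i$ holds and that MAP on $\mathbf T^*$ returns $i$. Lemma 3(a) gives $\sum_i\alpha_i\ge e^{-2\eta}O^*$. By (3) and Lemma 1, some grid satisfies

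$$\Phi_{\mathcal H}(\bar K_{\mathbf T^*})\ge\sum_{i\in\mathcal H}\alpha_i\ge(1-\eta)e^{-2\eta}O^* .$$

Fix this grid. Lemma 3(b) gives $K'_{\mathbf T^*}\succeq(1-\delta)\bar K_{\mathbf T^*}$ on $\mathcal H$. Replace each $\mathbf T^*\cap Q$ by the list entry from Lemma 4, and drop the sensors in cells with no retained hypothesis. The result is a feasible choice $\mathbf T^\circ$ with $K'_{\mathbf T^\circ}\succeq(1-\delta)K'_{\mathbf T^*}$. Two applications of Lemma 2(a) yield

$$V^*\ge(1-\eta)e^{-6\eta}O^*\ge(1-7\eta)O^*\ge\frac1{2m}.$$

By Lemma 5, with probability at least $0.995$ some candidate $\mathbf T$ has $V(\mathbf T)\ge(1-12\eta)O^*$. Lemmas 1, 2(a) and 3 then give

$$O_{\rm acc}(\mathbf T)\ge e^{-2\eta}\Phi_{\mathcal H}(\bar K_{\mathbf T})\ge e^{-4\eta}V(\mathbf T)\ge(1-16\eta)O^* .$$

There are $O(\eta^{-1}\log m)$ candidates. By Hoeffding's inequality, polynomially many simulations make all estimates in Step 3 correct with probability at least $0.995$. Step 4 then loses at most $2\eta/m\le2\eta O^*$. The output therefore has accuracy at least $(1-18\eta)O^*\ge(1-\varepsilon)O^*$.

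All candidates are feasible, and the running time follows from Lemmas 4 and 5. ∎

## APPENDIX F: PROOF OF PROPOSITION 1

We use two facts about uniform priors, here and in Appendix G.

- **(F1)** If the means on $\mathbf T$ take only $C$ distinct values, then $O_{\rm acc}(\mathbf T)\le C/m$. This follows by bounding the maximum of the distinct densities by their sum.
- **(F2)** If all pairs of means on $\mathbf T$ are at Mahalanobis distance at least $M$, then $P_{\rm err}(\mathbf T)\le me^{-M^2/8}$. This is the union bound.

Take $\Sigma=I$ and $B=40$. Create 20 clusters, each inside a unit square, at mutual distance greater than 2. A cluster contains 20 hypotheses, divided into two halves of 10, and three sensors:

- The *coarse* sensor has mean $M$ on all 20 hypotheses of the cluster.
- Each half has a *fine* sensor, with means $M,2M,\dots,10M$ on the hypotheses of that half.

All other means are zero. Counting $H_0$, we have $m=401$, and the instance is of both types with $r=3$. The 40 fine sensors separate all pairs, so $P_{\rm err}(\mathrm{OPT})\to0$ as $M\to\infty$ by (F2).

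As $M\to\infty$, $O_{\rm aux}(\mathbf T)$ tends to $1-\Pi/m$, where $\Pi$ is the number of unordered pairs with equal means on $\mathbf T$. There are finitely many sets $\mathbf T$. So for large $M$, each step of AGA picks a sensor that separates the most new pairs.

Suppose only coarse sensors have been picked and $u\ge2$ clusters are untouched. Then $20u+1$ hypotheses have mean zero, and the options are as follows.

| Sensor | New pairs separated |
|---|---|
| Coarse, untouched cluster | $20(20u-19)=400u-380$ |
| Fine, untouched cluster | $10(20u-9)+45=200u-45$ |
| Fine, touched cluster | $100+45=145$ |

The first option is strictly best. Hence the first 19 picks are coarse, and they produce 20 distinct mean vectors.

There remain 21 picks, or 22 if the loop condition in [1, Algorithm 1] is read literally. Each adds at most 10 distinct mean vectors. By (F1), the accuracy is at most $240/401<0.6$. The right side of (1) tends to $0.37$, uniformly over $k<401$. ∎

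## APPENDIX G: PROOF OF THEOREM 2

In parts (i), (ii)(a) and (ii)(b), we take $\Sigma=I$ and a polynomially bounded integer $M$ with $me^{-M^2/8}\le2^{-(n+m)}$.

*Part (i).* Dominating Set is NP-complete on finite induced subgraphs of the integer lattice, given with their coordinates [22]. Number the vertices from 1, and place one hypothesis and one sensor at each. Set $p_{is}=iM$ if $i$ is in the closed neighborhood of $s$, and $p_{is}=0$ otherwise. The instance is of both types with $r=4$.

A dominating set separates all pairs of hypotheses by at least $M$, so (F2) applies. Any other set leaves some hypothesis with the same mean as $H_0$, and its error is at least $1/m$ by (F1).

*Parts (ii)(a) and (ii)(b).* Feige [23] shows that it is NP-hard to distinguish whether $q$ sets of a given family cover the universe $\{1,\dots,u\}$, or every $q$ sets cover at most $0.64u$ elements. We may assume $u\ge100$.

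Fix a constant $t$. The hypotheses are $H_0$ and the tuples $(e_1,\dots,e_t)\in\{1,\dots,u\}^t$. For each coordinate $j$ and each set $A$ in the family, create a sensor with mean $Me_j$ if $e_j\in A$, and zero otherwise. Let $B=tq$.

If a cover exists, use it in every coordinate and apply (F2).

Otherwise, consider any feasible set. At least $t/6$ coordinates receive at most $1.2q$ sensors. In such a coordinate the selected sets cover at most $1.2\cdot0.64u$ elements, as averaging over subfamilies of size $q$ shows. They therefore produce at most $0.768u+1\le0.78u$ distinct patterns of means. Every other coordinate produces at most $u$ patterns. By (F1), the accuracy is at most $0.78^{t/6}+u^{-t}$, which is below $\varepsilon$ for a large constant $t$.

Placing the sensors at distinct lattice points proves (a). Placing all sensors and hypotheses at one point proves (b).

*Part (ii)(c).* We reduce from Exact Cover by 3-Sets [24]. Let the universe be $A_0=\{1,\dots,u\}$ with $u=3q$, and let the triples be $A_1,\dots,A_N$. Put

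$$y=Nu+1,\qquad B=Nu+(q+1)y,\qquad m=\lceil2/\varepsilon\rceil .$$

For $0\le j\le N$, take independent standard normal variables $Y_{j,e}$ for $1\le e\le u$ and $S_{j,e}$ for $1\le e<y$. Set $S_{j,0}=S_{j,y}=0$. At the lattice point $(e,j)$, place:

- a *row sensor* with noise $S_{j,e}-S_{j,e-1}+\mathbf 1[e\in A_j]Y_{j,e}$, for $0\le j\le N$ and $1\le e\le y$;
- a *column sensor* with noise $Y_{j,e}-Y_{j-1,e}$, for $1\le j\le N$ and $1\le e\le u$.

Every sensor also has its own independent noise of variance $\sigma^4$. All transmitter locations are $(1,0)$. Under $H_i$, the row sensor $s_0$ at that point has mean $i\sigma$, and all other means are zero.

Sensors more than distance 1 apart are uncorrelated, and a unit square contains at most 8 sensors. After normalization, all conditions therefore hold except those in (c).

Suppose an exact cover exists. Select all column sensors, row 0, and the rows of the cover. The shared noise in row $j$ sums to $\sum_{e\in A_j}Y_{j,e}$. Subtract the sums of the cover's rows from the sum of row 0, and cancel the remaining $Y$ variables with column sensors. The resulting signed sum has mean $i\sigma$ and variance at most $B\sigma^4$. By (F2), the error is at most $m\exp(-1/(8B\sigma^2))$.

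Now suppose there is no exact cover, and let $\mathbf T$ be feasible. It contains at most $q+1$ complete rows. We assign values in $\{-1,0,1\}$ to the shared variables so that the shared noise on $\mathbf T$ equals the indicator of $s_0$.

- If row 0 is incomplete, set all $Y$ variables to zero.
- Otherwise, the at most $q$ other complete rows miss some element $e^*$. Set $Y_{j,e^*}=1$ for all $j$, and set the other $Y$ variables to zero.

In both cases the column sensors have shared noise zero. By choosing the $S_{j,e}$ as partial sums, we can give row $j$ any values with total $\sum_{e\in A_j}Y_{j,e}$. In each complete row this total is the required one. In an incomplete row, put the discrepancy on an unselected sensor. All partial sums lie in $\{-1,0,1\}$.

Write $\Sigma_{\mathbf T}=FF^\top+\sigma^4I$, where $F$ maps the shared variables to the sensors of $\mathbf T$. We have shown that the indicator of $s_0$ on $\mathbf T$ equals $Fz$ for some $z$ with $\|z\|^2\le2(N+1)y$. Also

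$$(Fz)^\top\Sigma_{\mathbf T}^{-1}(Fz)\le\|z\|^2 .$$

Hence every hypothesis is within Mahalanobis distance $m\sigma\sqrt{2(N+1)y}$ of $H_0$. The same quantity bounds their total variation distance, so

$$O_{\rm acc}(\mathbf T)\le\frac1m+m\sigma\sqrt{2(N+1)y}.$$

A sufficiently small inverse polynomial $\sigma$ makes this at most $\varepsilon$, and makes the error in the first case at most $2^{-(n+m)}$. ∎
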